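\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{assumption}{A.\!\!}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\sE}{\mathsf{E}}

\title{A short proof of convergence for the nested particle filter\\ over a finite time horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nested particle filter of Crisan and M\'iguez approximates the posterior distribution of the static parameters of a state-space model using $N$ parameter particles, each of which carries $M$ state particles. Their main theorem bounds the $L_p$ error, at a fixed time and for bounded test functions, by a multiple of $\frac{1}{\sqrt N}+\frac{1}{\sqrt M}$. We give a short proof whose only external tool is Hoeffding's inequality. It uses two of the four original assumptions: the likelihoods are positive and bounded, and the jittering kernel moves a particle with probability $O(N^{-1/2})$. It yields the stronger bound $c_t/\sqrt N$, with an explicit time-dependent constant that does not depend on $M\ge1$, both for the posterior of the parameters and for the joint posterior of parameters and state. An appendix obtains the same rate for kernels that move every particle by $O(N^{-1/2})$, provided that the optimal filters, the marginal likelihoods and the test function are also Lipschitz in the parameter.
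\end{abstract}

\section{Introduction}

\subsection{Problem statement}

Let $\{X_t\}_{t\ge0}$ be a hidden Markov chain observed through $\{Y_t\}_{t\ge1}$, and suppose that the model depends on an unknown static parameter $\Theta$. The nested particle filter of \citet{CM18} approximates the law of $(\Theta,X_t)$ given $Y_{1:t}=y_{1:t}$ at a constant cost per time step. It keeps $N$ samples of $\Theta$ and attaches to each of them an inner bootstrap filter with $M$ particles. At every step the parameter samples are randomly perturbed, or \emph{jittered}, and the inner filters carry on without being restarted.

The main theorem of \citet{CM18}, their Theorem 2, states that under four regularity assumptions the $L_p$ errors of the approximate parameter posterior are $O(N^{-1/2}+M^{-1/2})$ at each fixed time. Their Theorem 3 extends this to the joint posterior. Our aim is to prove both statements as simply as possible.

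\subsection{Analyses of the nested particle filter}

The original proof shows that every inner filter stays close to the optimal filter at its current parameter value. It deduces that every outer weight is close to the exact marginal likelihood, and then propagates these errors through the outer filter. The first step is responsible for the term $M^{-1/2}$. It also requires the optimal filter to be Lipschitz in the parameter, because jittering changes the target of each inner filter. The same division into steps is used for related algorithms by \citet{PMM17} and \citet{HKS19}. Convergence uniformly over time, for $N=M$ and under additional stability assumptions, is proved in \citet{CM17}; we do not address that question.

\subsection{Unbiasedness and island models}

The ideas used below come from another part of the literature. Particle estimates of unnormalised filters are unbiased, and their errors satisfy a linear recursion \citep{DM04}. Unbiasedness is the reason why particle MCMC \citep{ADH10}, SMC$^2$ \citep{CJP13} and nested SMC \citep{NLS15} are valid with a fixed number of inner particles.

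The closest earlier work concerns island models. \citet[Theorem 1]{VDDM15} show that a particle filter whose particles are themselves particle filters targets the correct distribution for every island size. Identity \eqref{eq:cancel} below is the one-step form of that fact. \citet{IV15} prove $L_p$ bounds for islands labelled by a parameter with Markov dynamics of its own, and they note the resemblance to the nested particle filter. Finally, our Lemma \ref{lm:jitter} is an elementary, finite-horizon perturbation bound for Feynman--Kac models; see \citet{DMG26} for a time-uniform theory.

\subsection{Contributions}

We observe that the theorem of Crisan and M\'iguez can be proved without analysing the inner filters at all. The outer weight of an inner filter is exactly the normalising constant of its own resampling step, so the two cancel in expectation. Each half of a time step then reduces to averaging $N$ conditionally independent bounded variables. Jittering enters only through a deterministic bias, which is bounded in two lines.

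The techniques are standard and are credited above. What we contribute is their use as a direct replacement for the original analysis. The resulting bound is also stronger. If the likelihoods are positive and bounded and a particle is jittered with probability $O(N^{-1/2})$, then the error at a fixed time is $O(N^{-1/2})$ for \emph{every} $M\ge1$. To our knowledge this has not been shown before for this algorithm.

\subsection{Organisation of the paper}

Section \ref{s:background} introduces the model and Section \ref{s:npf} recalls the algorithm. Section \ref{s:results} summarises the results and compares them with the original ones. The proof is in Section \ref{s:analysis}, and Section \ref{s:conclusions} concludes. Appendix \ref{ap:small} treats a class of kernels that falls outside the stated hypotheses of the original theorem. It is not needed for the main proof.

\section{Background}\label{s:background}

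\subsection{Notation and preliminaries}

We write $B(S)$ for the bounded real Borel functions on $S$, $\|f\|_\infty$ for the supremum norm, $(f,\nu)=\int f\,d\nu$, and $\|V\|_p=E[|V|^p]^{1/p}$. For $p\ge1$ let
\[
a_p=\sqrt2\,\bigl(2\,\Gamma(1+p/2)\bigr)^{1/p}.
\]

\begin{lemma}\label{lm:avg}
Let $V_1,\dots,V_n$ take values in $[-1,1]$ and be conditionally independent given a $\sigma$-algebra $\mG$. Then $V=\frac1n\sum_iV_i$ satisfies $\|V-E[V|\mG]\|_p\le a_p/\sqrt n$ for all $p\ge1$.
\end{lemma}

\begin{proof}
The inequality of \citet[Theorem 2]{H63}, applied conditionally on $\mG$, gives $P\{|V-E[V|\mG]|\ge r\}\le2e^{-nr^2/2}$ for $r>0$. Integrate against $pr^{p-1}dr$.
\end{proof}

\subsection{State-space Markov models in discrete time}\label{ss:model}

The parameter lies in $D_\theta\subset\R^{d_\theta}$ and the state in $\R^{d_x}$. Put $\sE=D_\theta\times\R^{d_x}$. The pair $(\Theta,X_0)$ has law $\pi_0=\mu_0\otimes\tau_0$. Given $\Theta=\theta$, the state moves according to kernels $\tau_{t,\theta}(dx'|x)$, and the observations are conditionally independent given the states. We fix a record $y_{1:T}$, $T<\infty$, and let $g_t(\theta,x)$ be the likelihood of $(\Theta,X_t)=(\theta,x)$ given by $y_t$. All functions and kernels are jointly Borel in their arguments.

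Throughout, each $g_t$ is \emph{strictly positive and bounded}. Multiplying $g_t$ by a positive constant changes neither the posterior nor the algorithm, so we normalise it to satisfy
\begin{equation}\label{eq:g}
0<g_t\le1,\qquad 1\le t\le T.
\end{equation}

Define the operators $Q_t$ on $B(\sE)$ and the finite measures $\rho_t$ by
\[
Q_tf(\theta,x)=\int f(\theta,x')\,g_t(\theta,x')\,\tau_{t,\theta}(dx'|x),
\qquad
(f,\rho_t)=(Q_1\cdots Q_tf,\pi_0).
\]
By Bayes' theorem, the law of $(\Theta,X_t)$ given $y_{1:t}$ is
\[
\pi_t=\rho_t/Z_t,\qquad\text{where } Z_t=(1,\rho_t)>0 .
\]
Its first marginal, $\mu_t$, is the posterior of the parameter. The optimal filter $\phi_{t,\theta}$ is the law of $X_t$ given $y_{1:t}$ and $\Theta=\theta$. It plays no part in the main proof.

\section{Nested particle filter}\label{s:npf}

Let $\kappa_N^{\theta}(d\theta')$ be a Markov kernel on $D_\theta$, called the jittering kernel. The following is Algorithm 3 of \citet{CM18}. The draws within each step are conditionally independent given the past.

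\begin{algorithm}\label{al:npf}
Nested particle filter. The indices range over $1\le i\le N$ and $1\le j\le M$.
\begin{enumerate}
\item \textsf{Initialisation.} Draw independently $\theta_0^{(i)}\sim\mu_0$ and $x_0^{(i,j)}\sim\tau_0$.
\item \textsf{Recursive step}, for $t\ge1$.
\begin{enumerate}
\item Independently for each $i$:
\begin{itemize}
\item draw $\bar\theta_t^{(i)}\sim\kappa_N^{\theta_{t-1}^{(i)}}$;
\item draw $\bar x_t^{(i,j)}\sim\tau_{t,\bar\theta_t^{(i)}}(\cdot|x_{t-1}^{(i,j)})$ for each $j$;
\item compute $\hat u_t^{(i)}=\frac1M\sum_{k=1}^M g_t(\bar\theta_t^{(i)},\bar x_t^{(i,k)})$;
\item for each $j$, set $\tilde x_t^{(i,j)}=\bar x_t^{(i,k)}$ with probability $g_t(\bar\theta_t^{(i)},\bar x_t^{(i,k)})/(M\hat u_t^{(i)})$.
\end{itemize}
\item Compute the weights $w_t^{(i)}=\hat u_t^{(i)}/\sum_{l=1}^N\hat u_t^{(l)}$.
\item For each $i$, set $(\theta_t^{(i)},x_t^{(i,1:M)})=(\bar\theta_t^{(l)},\tilde x_t^{(l,1:M)})$ with probability $w_t^{(l)}$.
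\end{enumerate}
\end{enumerate}
\end{algorithm}

The approximations of $\pi_t$ and $\mu_t$ are
\[
\pi_t^{N,M}=\frac1{NM}\sum_{i=1}^N\sum_{j=1}^M\delta_{(\theta_t^{(i)},x_t^{(i,j)})}
\qquad\text{and}\qquad
\mu_t^{N,M}=\frac1N\sum_{i=1}^N\delta_{\theta_t^{(i)}} .
\]

\section{Summary of results}\label{s:results}

\subsection{Convergence of the approximation errors in $L_p$}

\citet{CM18} take $D_\theta$ compact and make the four assumptions below. We keep their numbering. All constants are finite and independent of $N$.\footnote{It makes no difference whether $c_\kappa$ in A.\ref{A1} and $b_t$ in A.\ref{A3} are allowed to depend on the test function. If they are, the uniform boundedness principle on the Banach spaces $B(D_\theta)$ and $B(\R^{d_x})$ provides constants that do not.}

\begin{assumption}\label{A1}
$\sup_{\theta}\int|h(\theta')-h(\theta)|\,\kappa_N^\theta(d\theta')\le c_\kappa\|h\|_\infty/\sqrt N$ for every $h\in B(D_\theta)$.
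\end{assumption}

\begin{assumption}\label{A2}
$\sup_\theta\int\|\theta'-\theta\|^q\,\kappa_N^\theta(d\theta')\le\bar c_\kappa^{\,q}/N^{q/2}$ for a prescribed $q\ge1$.
\end{assumption}

\begin{assumption}\label{A3}
$|(l,\phi_{t,\theta})-(l,\phi_{t,\theta'})|\le b_t\|l\|_\infty\|\theta-\theta'\|$ for all $l\in B(\R^{d_x})$, $\theta,\theta'\in D_\theta$ and $t\ge1$.
\end{assumption}

\begin{assumption}\label{A4}
For $1\le t\le T$, the function $g_t$ is bounded and $\inf_\theta g_t(\theta,x)>0$ for every $x$.
\end{assumption}

Assumption A.\ref{A1} holds if and only if $\sup_\theta\kappa_N^\theta(D_\theta\setminus\{\theta\})=O(N^{-1/2})$; for necessity, take $h$ to be the indicator of $\{\theta\}$. Assumption A.\ref{A4} implies our standing condition \eqref{eq:g}, after normalisation.

Theorem 2 of \citet{CM18} asserts that, under A.\ref{A1}--A.\ref{A4} with $q=p$,
\begin{equation}\label{eq:CM}
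\|(h,\mu_t^{N,M})-(h,\mu_t)\|_p\le\frac{c_t\|h\|_\infty}{\sqrt N}+\frac{\bar c_t\|h\|_\infty}{\sqrt M},
\qquad h\in B(D_\theta),\quad 1\le t\le T,
\end{equation}
with $c_t,\bar c_t$ independent of $N$ and $M$. Their Theorem 3 is the same bound for $\pi_t^{N,M}$ and test functions in $B(\sE)$. We prove the following.

\begin{result}[Theorem \ref{th:main}, Section \ref{s:analysis}]
Under \eqref{eq:g} and A.\ref{A1} alone, \eqref{eq:CM} and its joint version hold for every $p\ge1$ with $\bar c_t=0$.
\end{result}

\begin{result}[Theorem \ref{th:small}, Appendix \ref{ap:small}]
Under \eqref{eq:g}, A.\ref{A2} and A.\ref{A3}, but without A.\ref{A1}, the error at a fixed time is still $O(N^{-1/2})$ uniformly in $M$, provided that the marginal likelihoods are Lipschitz in $\theta$ and the bounded test function is Lipschitz in $\theta$ uniformly in $x$.
\end{result}

\subsection{Comparison with the original analysis}

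The original proof of \eqref{eq:CM} runs two coupled inductions, one for the outer filter and one for the inner filters, through Lemmas 1 and 3--6 of \citet{CM18}. A further argument handles the joint posterior. Here both theorems follow from the single recursion $e_t\le e_{t-1}+2a_p/\sqrt N$ and one final division. We use no convergence theorem for the bootstrap filter, no continuity in $\theta$, no compactness, and no lower bound on the likelihoods that is uniform in $\theta$.

Section 4.3 of \citet{CM18} lists the need for $M\to\infty$ as a drawback relative to SMC$^2$, and obtains the rate $K^{-1/4}$ in the total number $K=NM$ of state particles. Under \eqref{eq:g} and A.\ref{A1}, and at a fixed time, this drawback is absent: holding $M$ fixed gives the rate $K^{-1/2}$. The original proof does yield a by-product that ours does not, namely an error bound for each individual inner filter (their Result 3). That bound is not part of either theorem, and we do not reprove it.

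\section{Convergence analysis}\label{s:analysis}

We work with unnormalised measures. Let $\Lambda_0=1$ and $\Lambda_t=\Lambda_{t-1}\frac1N\sum_i\hat u_t^{(i)}$, so that $0<\Lambda_t\le1$ by \eqref{eq:g}. The particle measures before and after step 2(c) are
\[
\tilde\rho_t^{N,M}=\frac{\Lambda_{t-1}}{NM}\sum_{i=1}^N\sum_{j=1}^M\hat u_t^{(i)}\,\delta_{(\bar\theta_t^{(i)},\tilde x_t^{(i,j)})}
\qquad\text{and}\qquad
\rho_t^{N,M}=\Lambda_t\,\pi_t^{N,M}.
\]
In the three lemmas below, $f\in B(\sE)$, $\|f\|_\infty\le1$, $p\ge1$ and $1\le t\le T$.

\subsection{Jittering step}

Define the jittering operator and the jittered version of $\rho_t$ by
\[
Jf(\theta,x)=\int f(\theta',x)\,\kappa_N^\theta(d\theta'),
\qquad
(f,\rho_t^\kappa)=(JQ_1\,JQ_2\cdots JQ_tf,\pi_0),
\]
with $\rho_0^\kappa=\pi_0$. Neither $J$ nor $Q_t$ increases the supremum norm.

\begin{lemma}\label{lm:jitter}
If A.\ref{A1} holds, then $|(f,\rho_t^\kappa)-(f,\rho_t)|\le tc_\kappa/\sqrt N$.
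\end{lemma}

\begin{proof}
For $v\in B(\sE)$, applying A.\ref{A1} to each section $v(\cdot,x)$ gives $\|Jv-v\|_\infty\le c_\kappa\|v\|_\infty/\sqrt N$. Delete the $t$ factors $J$ from $JQ_1\cdots JQ_tf$ one at a time. Each deletion changes this function by at most $c_\kappa/\sqrt N$ in supremum norm.
\end{proof}

\subsection{Computation of the weights}

\begin{lemma}\label{lm:weights}
$\|(f,\tilde\rho_t^{N,M})-(JQ_tf,\rho_{t-1}^{N,M})\|_p\le a_p/\sqrt N$.
\end{lemma}

\begin{proof}
Let $\mF_{t-1}$ be generated by all draws up to the end of time $t-1$. Then $(f,\tilde\rho_t^{N,M})$ is the average of the $N$ variables
\[
V_i=\Lambda_{t-1}\,\hat u_t^{(i)}\,\frac1M\sum_{j=1}^Mf(\bar\theta_t^{(i)},\tilde x_t^{(i,j)}),
\]
which lie in $[-1,1]$ and are conditionally independent given $\mF_{t-1}$. We compute their conditional means by integrating out the draws of step 2(a) in reverse order. The inner resampling probabilities have denominator $M\hat u_t^{(i)}$, so the factor $\hat u_t^{(i)}$ cancels:
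\begin{equation}\label{eq:cancel}
E\bigl[V_i\,\big|\,\mF_{t-1},\bar\theta_t^{(i)},\bar x_t^{(i,1:M)}\bigr]
=\frac{\Lambda_{t-1}}M\sum_{k=1}^M(g_tf)(\bar\theta_t^{(i)},\bar x_t^{(i,k)}).
\end{equation}
Integrating out $\bar x_t^{(i,k)}$ turns the $k$-th summand into $Q_tf(\bar\theta_t^{(i)},x_{t-1}^{(i,k)})$. Integrating out $\bar\theta_t^{(i)}$ then turns it into $JQ_tf(\theta_{t-1}^{(i)},x_{t-1}^{(i,k)})$. Hence $\frac1N\sum_iE[V_i|\mF_{t-1}]=(JQ_tf,\rho_{t-1}^{N,M})$, and Lemma \ref{lm:avg} applies.
\end{proof}

\subsection{Resampling}

\begin{lemma}\label{lm:resampling}
$\|(f,\rho_t^{N,M})-(f,\tilde\rho_t^{N,M})\|_p\le a_p/\sqrt N$.
\end{lemma}

\begin{proof}
The integral $(f,\rho_t^{N,M})$ is the average of the $N$ variables $\frac{\Lambda_t}M\sum_jf(\theta_t^{(i)},x_t^{(i,j)})\in[-1,1]$. Given all draws made before step 2(c) at time $t$, they are i.i.d. Their conditional mean is $(f,\tilde\rho_t^{N,M})$, because $\Lambda_tw_t^{(l)}=\Lambda_{t-1}\hat u_t^{(l)}/N$. Apply Lemma \ref{lm:avg}.
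\end{proof}

\subsection{Asymptotic convergence of the errors in $L_p$}

\begin{theorem}\label{th:main}
Fix $y_{1:T}$ and assume \eqref{eq:g} and A.\ref{A1}. For all $N,M\ge1$, $p\ge1$, $0\le t\le T$ and $f\in B(\sE)$, Algorithm \ref{al:npf} satisfies
\[
\|(f,\pi_t^{N,M})-(f,\pi_t)\|_p\le\frac{c_t\|f\|_\infty}{\sqrt N},
\qquad
c_t=\frac{2\bigl((2t+1)a_p+tc_\kappa\bigr)}{Z_t}.
\]
In particular, $\|(h,\mu_t^{N,M})-(h,\mu_t)\|_p\le c_t\|h\|_\infty/\sqrt N$ for every $h\in B(D_\theta)$.
\end{theorem}

\begin{proof}
Let $e_t=\sup_{\|f\|_\infty\le1}\|(f,\rho_t^{N,M})-(f,\rho_t^\kappa)\|_p$. At time $0$, the $N$ variables $\frac1M\sum_jf(\theta_0^{(i)},x_0^{(i,j)})$ are i.i.d.\ with mean $(f,\pi_0)$, so $e_0\le a_p/\sqrt N$ by Lemma \ref{lm:avg}. For $t\ge1$ we have $(f,\rho_t^\kappa)=(JQ_tf,\rho_{t-1}^\kappa)$ and $\|JQ_tf\|_\infty\le\|f\|_\infty$. Lemmas \ref{lm:weights} and \ref{lm:resampling} therefore give $e_t\le e_{t-1}+2a_p/\sqrt N$, and so
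\begin{equation}\label{eq:fluct}
e_t\le\frac{(2t+1)a_p}{\sqrt N}.
\end{equation}
Together with Lemma \ref{lm:jitter}, this shows that $\Delta(f)=(f,\rho_t^{N,M})-(f,\rho_t)$ satisfies
\[
\|\Delta(f)\|_p\le\frac{(2t+1)a_p+tc_\kappa}{\sqrt N}\,\|f\|_\infty,\qquad f\in B(\sE).
\]
Finally, since $\rho_t^{N,M}=\Lambda_t\pi_t^{N,M}$ and $\rho_t=Z_t\pi_t$,
\begin{equation}\label{eq:ratio}
Z_t\bigl[(f,\pi_t^{N,M})-(f,\pi_t)\bigr]=\Delta(f)-(f,\pi_t^{N,M})\,\Delta(1).
\end{equation}
Take $L_p$ norms and use $|(f,\pi_t^{N,M})|\le\|f\|_\infty$. For the last claim, choose $f(\theta,x)=h(\theta)$.
\end{proof}

This completes the proof of Theorems 2 and 3 of \citet{CM18}.

\begin{remark}
A term in $M^{-1/2}$ reappears if we give up the independence of the inner filters. Suppose that the initial draws and the jitters remain independent, and that given the jitters each inner filter has its prescribed law, but different inner filters may share random numbers. Two applications of Lemma \ref{lm:avg} over the index $j$ place $V_i$ within $2a_p/\sqrt M$ in $L_p$ of $\frac{\Lambda_{t-1}}M\sum_jQ_tf(\bar\theta_t^{(i)},x_{t-1}^{(i,j)})$. The latter variables are still conditionally independent given $\mF_{t-1}$. Thus the bound in Lemma \ref{lm:weights} increases by $2a_p/\sqrt M$, and the same proof gives \eqref{eq:CM} with $\bar c_t=4ta_p/Z_t$.
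\end{remark}

\section{Conclusions}\label{s:conclusions}

For positive bounded likelihoods and a jittering kernel that satisfies A.\ref{A1}, the convergence of the nested particle filter follows from the cancellation \eqref{eq:cancel}, Hoeffding's inequality and a direct bound on the effect of jittering. At a fixed time the rate is $N^{-1/2}$, whatever the size of the inner filters. The constant contains the factor $1/Z_t$, which typically grows exponentially with $t$. The result therefore gives no control that is uniform over time, and it should not be read as a recommendation to use small inner filters on long data records.

\appendix

\section{Jittering kernels with small moves}\label{ap:small}

\citet{CM18} also use truncated Gaussian kernels with small variance. These move every particle, so they violate A.\ref{A1}, although they satisfy its inequality for Lipschitz $h$. The bound \eqref{eq:fluct} and the identity \eqref{eq:ratio} hold for any kernel, so only Lemma \ref{lm:jitter} has to be replaced.

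For a finite signed measure $\nu$ on $\R^{d_x}$, define $\nu Q_{s,\theta}$ by
\[
(l,\nu Q_{s,\theta})=\iint l(x')\,g_s(\theta,x')\,\tau_{s,\theta}(dx'|x)\,\nu(dx).
\]
This map does not increase the norm $\|\nu\|_{\rm tv}=\sup_{\|l\|_\infty\le1}|(l,\nu)|$. The optimal filters satisfy $\phi_{0,\theta}=\tau_0$ and
\begin{equation}\label{eq:bayes}
\phi_{s-1,\theta}\,Q_{s,\theta}=u_s(\theta)\,\phi_{s,\theta},
\end{equation}
where the normalising constant $u_s(\theta)\in(0,1]$ is the marginal likelihood of $\theta$ at time $s$. For $h\in B(D_\theta)$ put
\[
\omega_N(h)=\sup_\theta\int|h(\theta')-h(\theta)|\,\kappa_N^\theta(d\theta').
\]

\begin{theorem}\label{th:small}
Fix $y_{1:T}$ and assume \eqref{eq:g}, A.\ref{A2} (for some $q\ge1$) and A.\ref{A3}. Let $1\le t\le T$, let $f\in B(\sE)$ with $\|f\|_\infty\le1$, and set $F(\theta)=(f(\theta,\cdot),\phi_{t,\theta})$. For all $N,M\ge1$ and $p\ge1$,
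\[
\|(f,\pi_t^{N,M})-(f,\pi_t)\|_p\le\frac2{Z_t}\left(\frac{(2t+1)a_p}{\sqrt N}+\beta_N\right),
\]
where
\[
\beta_N=\frac{\bar c_\kappa}{\sqrt N}\sum_{s=1}^{t-1}b_s+\sum_{s=1}^ts\,\omega_N(u_s)+t\,\omega_N(F).
\]
In particular, the error is $O(N^{-1/2})$ uniformly in $M$ if $u_1,\dots,u_t$ are Lipschitz and $f$ is Lipschitz in $\theta$ uniformly in $x$.
\end{theorem}

\begin{proof}
Let $\vartheta_0,\dots,\vartheta_t$ be a Markov chain with initial law $\mu_0$ and kernel $\kappa_N$. By A.\ref{A2} and Jensen's inequality, $E\|\vartheta_s-\vartheta_{s-1}\|\le\bar c_\kappa/\sqrt N$. Put $\nu_0=\tau_0$, $\nu_s=\nu_{s-1}Q_{s,\vartheta_s}$ and $U_s=\prod_{r=1}^su_r(\vartheta_r)\le1$. The definitions of $\rho_t^\kappa$ and $\rho_t$, together with \eqref{eq:bayes}, give
\[
(f,\rho_t^\kappa)=E\bigl[(f(\vartheta_t,\cdot),\nu_t)\bigr],
\qquad
(f,\rho_t)=E\Bigl[F(\vartheta_0)\prod_{s=1}^tu_s(\vartheta_0)\Bigr].
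\]
We compare both with $E[U_tF(\vartheta_t)]$.

First, \eqref{eq:bayes} implies
\[
\nu_s-U_s\phi_{s,\vartheta_s}=(\nu_{s-1}-U_{s-1}\phi_{s-1,\vartheta_s})\,Q_{s,\vartheta_s}.
\]
By A.\ref{A3}, the quantity $d_s=\|\nu_s-U_s\phi_{s,\vartheta_s}\|_{\rm tv}$ therefore satisfies $d_s\le d_{s-1}+b_{s-1}\|\vartheta_s-\vartheta_{s-1}\|$, with $d_0=b_0=0$. Hence
\[
\bigl|(f,\rho_t^\kappa)-E[U_tF(\vartheta_t)]\bigr|\le\frac{\bar c_\kappa}{\sqrt N}\sum_{s=1}^{t-1}b_s .
\]
Second, $E|h(\vartheta_s)-h(\vartheta_0)|\le s\,\omega_N(h)$ for every $h\in B(D_\theta)$. All factors of $U_tF(\vartheta_t)$ lie in $[-1,1]$, so replacing their arguments by $\vartheta_0$ one at a time gives
\[
\bigl|E[U_tF(\vartheta_t)]-(f,\rho_t)\bigr|\le\sum_{s=1}^ts\,\omega_N(u_s)+t\,\omega_N(F).
\]
Thus $|(f,\rho_t^\kappa)-(f,\rho_t)|\le\beta_N$. The same bound holds with $f$ replaced by $1$, because $\omega_N(1)=0$. The stated inequality now follows from \eqref{eq:fluct} and \eqref{eq:ratio}.

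For the last claim, A.\ref{A3} shows that $F$ is Lipschitz, and A.\ref{A2} gives $\omega_N(h)\le L\bar c_\kappa/\sqrt N$ for every $L$-Lipschitz function $h$.
\end{proof}

\begin{remark}
For these kernels the original argument also needs a condition on the marginal likelihoods, since the proof of Lemma 5 in \citet{CM18} applies the error bound for the jittered sample to the test functions $u_t$ and $hu_t$. Theorem \ref{th:small} shows that, for a parameter test function $h$, it suffices to have the inequality in A.\ref{A1} for $h,u_1,\dots,u_t$ only, together with \eqref{eq:g}, A.\ref{A2} and A.\ref{A3}.
\end{remark}

\end{document}
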